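\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf On the Number of Sufficient Statistics Needed for Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divergence-based likelihoods were designed to protect estimators from outliers, and power-law families are known to have a fixed number of sufficient statistics with respect to several of them. We show that such a data reduction rules out a positive asymptotic breakdown point, and we find the exact trade-off. A location estimator in $\R^p$ that ignores the order of the data and resists $m$ outliers needs $p(m+1)$ updatable statistics, and this many suffice. The lower bound covers all statistics definable in an o-minimal structure, including those built from arithmetic operations, exponentials, logarithms and sorting. For location, scale, scatter and regression alike, an equivariant function of $d$ sums of continuous functions has breakdown point at most $d/n$ at every sample, and this bound is sharp. Updatable statistics that are merely continuous allow at most $O(d^2\log n)$ outliers. For density-weighted statistics, such as those arising from the logarithmic norm relative entropy (LNRE), $d$ statistics cannot separate $N\ge 2^d$ mutually singular distributions at contamination level $N^{-1/d}$, which is again sharp. Finally, we apply the results to Student's distributions and show that exactly $m+2$ sample moments are needed to resist $m\ge1$ outliers.
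\end{abstract}

\section{Introduction}\label{S1}
Sufficiency allows a sample to be replaced by a few numbers. Robustness requires that a few bad observations should not ruin an estimate. Under the ordinary likelihood, a fixed number of sufficient statistics is available essentially only in exponential families (\cite{BNP,Koopman}), whose usual estimators are sensitive to outliers. Robust inference therefore often uses generalized likelihoods, such as those derived from the density power divergence (DPD) \cite{DPD}, the logarithmic density power divergence (LDPD) \cite{LDPD} and the logarithmic norm relative entropy (LNRE) \cite{LNRE}.

A recent line of work brings the two ideas together. Gayen and Kumar \cite{GK} defined sufficiency with respect to a generalized likelihood and found the power-law families that have a fixed number of sufficient statistics for the DPD and the LDPD. They noted that Student's $t$-distributions enter this theory at tuning parameters which carry no robustness interpretation. Singh, Ghosh and Hazra \cite{SGH} extended the theory to the LNRE and the $\mathcal{M}^{(\alpha,\beta)}$-family. Their sufficient statistic weights each observation by a power of a density estimate, and they proposed to use these weights to control outliers. Completeness in this setting is studied in \cite{SSH}. These works leave a basic question unanswered: \emph{can an estimator computed from a fixed number of sufficient statistics be robust, and how many statistics does a given degree of robustness cost?}

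To our knowledge, no existing result answers this. The general upper bounds on the breakdown point come from equivariance alone (\cite{DG,DH}), and the optimality theory for minimum divergence estimators in \cite{Roy} trades breakdown against variance. Known bounds on the size of a summary concern more demanding tasks, such as approximating all symmetric functions \cite{Wagstaff}, all quantiles by comparisons \cite{CV}, or a trimmed cost function by a weighted subsample \cite{FHY,HJLW}. Moreover, small storage alone is no obstacle to robustness: the remedian \cite{RB} resists a power of $n$ outliers with logarithmic storage. However, its value depends on the order of the observations, which cannot happen for an estimator based on one of the above likelihoods.

In this paper we answer the question. Our lower bounds hold for every function of the statistic, so they cover maximizers, pseudo-Bayes estimators and Rao-Blackwellized estimators at once. The contributions are the following.
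\begin{itemize}
\item We prove that resisting $m$ outliers in $p$-variate location estimation costs exactly $p(m+1)$ statistics, within a class that contains all statistics given by the usual formulas (Theorem \ref{T1}).
\item For sums of arbitrary continuous functions, and for any group with unbounded orbits in the parameter space, we obtain the sharp bound $d/n$ on the breakdown point (Theorem \ref{T3}).
\item Assuming only continuity, we show that $d$ statistics resist fewer than $9d^2\lceil\log_2n\rceil$ outliers (Theorem \ref{T4}).
\item At the level of functionals, we show that density weights do not help. We find the sharp contamination threshold for all density-weighted statistics, and it is already attained by ordinary expectations (Theorem \ref{T5}).
\item We show that the minimum LNRE estimator (MLNREE) of the location of a Student's $t$-distribution obtained in \cite{SGH} has breakdown point $1/n$. We then find the exact number of sample moments needed to resist $m$ outliers (Theorem \ref{T6}).
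\end{itemize}

Section \ref{S2} collects the definitions. Sections \ref{S3}, \ref{S4} and \ref{S5} contain the three finite-sample bounds. Section \ref{S6} treats density-weighted statistics, and Section \ref{S7} treats Student's distributions and sample moments. Section \ref{S8} discusses what remains open.

\section{Preliminaries}\label{S2}
Observations lie in a space $S$, and an estimator is an arbitrary map $\hl:S^n\to\Lambda$. It is \emph{symmetric} if it is unchanged by permutations of the sample. We write $\|\cdot\|$ for the maximum norm, $\mathbf{e}_i$ for the $i$-th unit vector, and $e_r$ for the $r$-th elementary symmetric polynomial. Throughout, $d\ge1$.

\begin{definition}[Generalized sufficiency \cite{GK}]
A statistic $T$ on $S^n$ is sufficient with respect to a generalized likelihood $\mathcal{L}$ if $T(x)=T(y)$ implies that $\mathcal{L}(x;\lambda)-\mathcal{L}(y;\lambda)$ is free of $\lambda$.
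\end{definition}

We say that $\hl$ is \emph{based on} $\mathcal{L}$ if $\hl(x)=\hl(y)$ whenever this difference is free of $\lambda$. For a model with positive densities $f_\lambda$, the ordinary and DPD likelihoods have the form
\begin{equation}\label{E1}
\mathcal{L}(y;\lambda)=\sum_{j=1}^n\rho(y_j,\lambda)+c(\lambda)
\end{equation}
with real-valued $\rho$, as does every M-estimation criterion. The LDPD likelihood has the form
\begin{equation}\label{E2}
\mathcal{L}(y;\lambda)=c_0\log\sum_{j=1}^n\rho(y_j,\lambda)+c(\lambda),\qquad \rho>0,\quad c_0\ne0.
\end{equation}
The LNRE likelihood of \cite{SGH} involves a density estimate $\widehat g$. For $\alpha\neq\beta$ it is
\begin{equation}\label{E3}
\mathcal{L}^{(\alpha,\beta)}_{\mathcal{RE}}(y;\lambda)=\frac1{\alpha-\beta}\log\frac1n\sum_{j=1}^n\widehat g^{\,\beta-1}(y_j)f_\lambda^{\alpha-\beta}(y_j)-\frac1\alpha\log\int f_\lambda^\alpha .
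\end{equation}

\begin{definition}[Power-law families \cite{GK,SGH}]\label{D2}
Let $h:S\to\R$, $f:S\to\R^s$ and $w:\Lambda\to\R^s$. The $\mathcal{B}^{(\alpha)}$-family and the $\mathcal{M}^{(\alpha,\beta)}$-family have the respective densities
\[
\left[h(y)+Z(\lambda)+w(\lambda)^Tf(y)\right]^{\frac1{\alpha-1}}\quad\text{and}\quad Z(\lambda)\left[h(y)+w(\lambda)^Tf(y)\right]^{\frac1{\alpha-\beta}}
\]
on the common support $S$, where $Z(\lambda)$ normalizes. The $\mathcal{M}^{(\alpha)}$-family is the case $\beta=1$.
\end{definition}

Any estimator, the median included, is a function of itself. A useful sufficient statistic does more: it can stand in for a part of the sample when the remaining observations are added. This is the only property that Sections \ref{S3} and \ref{S5} use.

\begin{definition}[Block sufficiency]
Let $k\le n$. A statistic $T:S^k\to\R^d$ is sufficient for $\hl$ on blocks of size $k$ if $T(x)=T(x')$ implies $\hl(x,z)=\hl(x',z)$ for every $z\in S^{n-k}$.
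\end{definition}

\begin{proposition}\label{P1}
Fix $k\le n$, $z_0\in S^{n-k}$ and $\lambda_0\in\Lambda$. Each of the following is sufficient for $\hl$ on blocks of size $k$.
\begin{enumerate}
\item[$(a)$] The statistic $T_k$, if $\hl$ is a function of $T_n$ and the sequence $T_1,\dots,T_n$ is \emph{updatable}, that is, each $T_{j+1}(y_1,\dots,y_{j+1})$ is a function of $T_j(y_1,\dots,y_j)$ and $y_{j+1}$.
\item[$(b)$] The statistic $x\mapsto T(x,z_0)$, if $\hl$ is based on a likelihood \eqref{E1} for which $T$ is sufficient.
\item[$(c)$] The statistic $x\mapsto\big(T(x,z_0),\sum_j\rho(x_j,\lambda_0)\big)$, if $\hl$ is based on a likelihood \eqref{E2} for which $T$ is sufficient.
\end{enumerate}
\end{proposition}
\begin{pf}
Part $(a)$ follows by performing the remaining updates. In $(b)$, the difference $\mathcal{L}(x,z;\lambda)-\mathcal{L}(x',z;\lambda)$ does not depend on $z$, and it is free of $\lambda$ at $z=z_0$. In $(c)$, the ratio of the sums of $\rho(\cdot,\lambda)$ over $(x,z_0)$ and $(x',z_0)$ is free of $\lambda$ and equals one at $\lambda_0$. Hence $\sum_j\rho(x_j,\lambda)=\sum_j\rho(x'_j,\lambda)$ for all $\lambda$, and the two likelihoods agree for every $z$.
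\end{pf}

We use two finite-sample notions of robustness. The first requires no equivariance.

\begin{definition}[Resistance]\label{D4}
A location estimator $\hm:(\R^p)^n\to\R^p$ resists $m$ outliers if there is $C<\infty$ such that $\|\hm(y)-a\|\le C$ whenever $a\in\R^p$ and at least $n-m$ observations satisfy $\|y_j-a\|\le1$.
\end{definition}

The constant $C$ may depend on $n$ in any way, so this is a weak demand. It forces $n>2m$, as one sees by splitting the sample between two distant points.

\begin{definition}[Breakdown point \cite{DH}]
Let $\Lambda$ be a metric space, and let $B_m(x)$ be the supremum of the distance between $\hl(x)$ and $\hl(y)$ over the samples $y$ that differ from $x$ in at most $m$ entries. The breakdown point at $x$ is $\eps_n^*(\hl,x)=\min\{m/n:B_m(x)=\infty\}$. Non-existence of the estimate at such a sample $y$ counts as infinite distance.
\end{definition}

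Some regularity of the statistic is necessary, since a whole sample can be encoded in the digits of one real number. We assume either continuity or the following property.

\begin{definition}[Tame statistic]
Fix any o-minimal expansion of the real exponential field. A set or a map is tame if it is definable in that structure.
\end{definition}

By Wilkie's theorem \cite{Wilkie}, such structures exist. Every map built by finitely many arithmetic operations, real powers, exponentials, logarithms and comparisons is tame. In particular, order statistics are tame, and a tame map need not be continuous. We need two standard facts (\cite[Chapters 3, 6 and 7]{vdD}).
\begin{enumerate}
\item[(F1)] \emph{Definable choice.} A tame family of non-empty sets has a tame selection.
\item[(F2)] \emph{Cell decomposition.} Given finitely many tame subsets of $\R^q$ and tame maps on $\R^q$, there is a decomposition of $\R^q$ into finitely many tame cells such that each given set is a union of cells and each map is $C^1$ on each cell. The open cells have dense union. The cells project onto a decomposition of $\R^{q-1}$, and the uppermost cell over a cell $\Omega'$ is either $\Omega'\times\R$ or $\{(x,t):x\in\Omega',\ t>\zeta(x)\}$ with $\zeta$ continuous.
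\end{enumerate}

\section{The exact number of statistics for location estimation}\label{S3}
If a statistic compresses $m+1$ observations at all, then one of them can be moved a long way while the other $m$ compensate. We show that the same $m$ observations can be used again and again, until the whole remaining sample has been moved. The first step is the following lemma.

\begin{lemma}\label{L1}
Let $T:\R^q\to\R^d$ be tame, with $d<q$. There exist an open set $\Omega$ containing closed cubes of every size, an index $i$, and a $C^1$ vector field $V$ on $\Omega$, such that $T$ is $C^1$ on $\Omega$ and
\[
DT(x)V(x)=0,\qquad \|V(x)\|=V_i(x)=1\qquad\text{for all }x\in\Omega .
\]
\end{lemma}
\begin{pf}
By (F2), $T$ is $C^1$ on a tame dense open set $U$. For $x\in U$ the kernel of $DT(x)$ is non-trivial, so it contains a vector of norm one with some coordinate equal to $+1$. By (F1) we choose such a vector $V(x)$ tamely, and we put $V=0$ outside $U$. Apply (F2) to the map $V$ and the sets $U$, $\{V_1=1\},\dots,\{V_q=1\}$.

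Every decomposition has an open cell containing closed cubes of every size. This is clear for $q=1$. If $\Omega'\subset\R^{q-1}$ is such a cell, then so is the uppermost cell over it, because $\zeta$ is bounded on each closed cube in $\Omega'$. Let $\Omega$ be such a cell of our decomposition. It meets $U$, so it lies in $U$. It therefore meets one of the sets $\{V_i=1\}$, and so lies in that set.
\end{pf}

\begin{theorem}\label{T1}
Let $p\ge1$, $m\ge0$ and $n>2m$.
\begin{enumerate}
\item[$(i)$] Let $\hm:(\R^p)^n\to\R^p$ be symmetric and resist $m$ outliers. If a tame statistic with values in $\R^d$ is sufficient for $\hm$ on blocks of size $m+1$, then
\[
d\ \ge\ p(m+1).
\]
\item[$(ii)$] There is a translation equivariant estimator that resists $m$ outliers and is a function of $p(m+1)$ sums $\sum_j\phi_l(y_j)$, where each $\phi_l$ is tame and analytic.
\end{enumerate}
\end{theorem}
\begin{pf}
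$(i)$ Suppose that $d<p(m+1)$, and apply Lemma \ref{L1} to the given statistic $T$. Write a block as $(a,u)$, with $a\in\R^p$ and $u\in(\R^p)^m$. Since $\hm$ is symmetric, we may permute the arguments of $T$ so that the distinguished coordinate $i$ belongs to $a$. Write $V=(\xi,\eta)$ accordingly.

Put $k=n-m$ and fix $R>2C$, where $C$ is as in Definition \ref{D4}. Choose a closed cube in $\Omega$ with half-side $kR+1$, and call its centre $(a^0,u^0)$. Write a sample as $(a_1,\dots,a_k,u)$, and let $Q$ be the closed cube with the same half-side and centre
\[
y^0=(a^0,\dots,a^0,u^0).
\]
For $1\le j\le k$, let $W_j$ be the vector field near $Q$ that moves $(a_j,u)$ with velocity $V(a_j,u)$ and fixes the other observations. It is $C^1$ and has norm one. Along its integral curves $T(a_j,u)$ is constant. By symmetry and block sufficiency, $\hm$ is then constant along them too.

Let $W=W_1+\dots+W_k$. Since $\|W\|\le k$, its integral curve $y(t)$ from $y^0$ remains in $Q$ for $0\le t\le R$. This curve solves
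\[
\dot a_j=\xi(a_j,u)\quad(1\le j\le k),\qquad \dot u=\sum_{j=1}^k\eta(a_j,u).
\]
The system and the initial point are invariant under permutations of the $a_j$. By uniqueness, $a_1(t)=\dots=a_k(t)=:a(t)$. One coordinate of $\xi$ is identically one, so
\begin{equation}\label{E4}
\|a(R)-a^0\|\ge R.
\end{equation}

Now start from $y^0$, follow $W_1,\dots,W_k$ in turn for time $\theta=R/M$ each, and repeat this round $M$ times. The total time is $kR$, so the path stays in $Q$. Its end point $y^M$ satisfies $\hm(y^M)=\hm(y^0)$. The fields are Lipschitz on $Q$, so one round sends $y$ to $y+\theta W(y)+O(\theta^2)$, uniformly. The usual error bound for Euler's method gives $y^M\to y(R)$ as $M\to\infty$. For large $M$, therefore, $k$ observations of $y^M$ lie within distance one of $a(R)$. The common value $\hm(y^M)=\hm(y^0)$ is then within $C$ of both $a(R)$ and $a^0$, which contradicts \eqref{E4}.

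$(ii)$ Working coordinatewise, we may take $p=1$. Put $z_j=\exp(y_j)$ and
\begin{equation}\label{E5}
\hm(y)=\log\frac{e_{m+1}(z)}{e_m(z)} .
\end{equation}
This estimator is translation equivariant. By Newton's identities it is a function of the sums $\sum_j\exp(ly_j)$, $1\le l\le m+1$. Let $z_{[1]}\ge\dots\ge z_{[n]}$ be the ordered values. We have
\[
(m+1)e_{m+1}(z)=\sum_{|I|=m}\Big(\prod_{i\in I}z_i\Big)\sum_{j\notin I}z_j\ \ge\ z_{[m+1]}e_m(z).
\]
Every set of $m+1$ indices contains one outside the top $m$, so also $e_{m+1}(z)\le(n-m)z_{[m+1]}e_m(z)$. Hence
\begin{equation}\label{E6}
|\hm(y)-y_{[m+1]}|\le\log n .
\end{equation}
Since $n>2m$, any interval containing $n-m$ observations contains $y_{[m+1]}$. Thus $\hm$ resists $m$ outliers with $C=1+\log n$.
\end{pf}

Combining this with Proposition \ref{P1} gives the answer in terms of generalized sufficiency.

\begin{corollary}\label{C1}
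Let $S=\R^p$, and suppose that a likelihood of the form \eqref{E1} has a tame $d$-dimensional sufficient statistic. Then no location estimator based on it resists more than $d/p-1$ outliers. For a likelihood \eqref{E2} with some $\rho(\cdot,\lambda_0)$ tame, the same holds with $d+1$ in place of $d$.
\end{corollary}

\begin{remark}
We note three points about the scope of these results.
\begin{enumerate}
\item[$(a)$] The bound for \eqref{E1} is sharp. The sums used in \eqref{E5} are minimal sufficient for the exponential family with densities proportional to $\exp(y+\sum_{l=1}^{m+1}w_le^{ly})$, $w_{m+1}<0$, which is closed under translations. For $p>1$ one takes products.
\item[$(b)$] Resisting a fraction $\eps$ of the sample needs more than $\eps pn$ statistics. The $pn$ numbers in the sample can thus be reduced by at most the constant factor $1/\eps$.
\item[$(c)$] Symmetry is essential. For $n=k^2$, divide the sample into $k$ consecutive groups of size $k$ and take the largest of the group minima. This estimator is updatable with two numbers and resists $k-1$ outliers.
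\end{enumerate}
\end{remark}

\section{Sums of continuous functions in a general model}\label{S4}
We next consider the statistic $T(y)=\sum_{j=1}^n\phi(y_j)$, where $S$ is any path-connected topological space and $\phi:S\to\R^d$ is any continuous map. Here a volume argument replaces the vector field. The following lemma is a quantitative form, for curves, of a theorem of Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski \cite{BJJ} on sums of continua. We include a proof for completeness.

\begin{lemma}\label{L2}
For $1\le i\le r$, let $\gamma_i:[0,1]\to\R^r$ be a continuous curve from $0$ to $\mathbf{e}_i$. Then the compact set $E=\gamma_1([0,1])+\dots+\gamma_r([0,1])$ has volume at least one.
\end{lemma}
\begin{pf}
Extend the curves to $\R$ by $\gamma_i(t+1)=\gamma_i(t)+\mathbf{e}_i$, and put $F(t)=\sum_i\gamma_i(t_i)$ for $t\in\R^r$. The map $F(t)-t$ is continuous and periodic, hence bounded. For any $z\in\R^r$, Brouwer's theorem on a large ball gives a fixed point of $t\mapsto z-(F(t)-t)$. Thus $F$ is onto, which means that $E+\mathbb{Z}^r=\R^r$. The claim follows.
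\end{pf}

\begin{theorem}\label{T2}
Let $n\ge d$ and $N>(2n)^d$. Among any $N$ samples $x^{(1)},\dots,x^{(N)}\in S^n$ there are two that can be given the same value of $T$ by replacing at most $d$ observations in each.
\end{theorem}
\begin{pf}
Let $S_0$ be a union of finitely many paths joining a base point to all the given observations. Let $r\le d$ be the dimension of the affine hull of the compact set $\phi(S_0)$. If $r=0$, there is nothing to prove. Otherwise choose $c_0,\dots,c_r\in S_0$ whose images span a simplex of maximal volume. Identify the affine hull with $\R^r$ so that $\phi(c_0)=0$ and $\phi(c_i)=\mathbf{e}_i$. This affine change does not affect the equality of two sums of $n$ terms. Replacing the vertex $\mathbf{e}_i$ by a point $v$ multiplies the volume by $|v_i|$, so maximality gives $\phi(S_0)\subset[-1,1]^r$.

Apply Lemma \ref{L2} to the images of paths in $S_0$ from $c_0$ to $c_i$. The $N$ sets
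\[
E_l=E+\sum_{j=1}^{n-r}\phi\big(x_j^{(l)}\big),\qquad1\le l\le N,
\]
have volume at least one and lie in $[-n,n]^r$. Hence two of them intersect. Every point of $E_l$ is the value of $T$ at a sample obtained by replacing the last $r$ observations of $x^{(l)}$.
\end{pf}

\begin{theorem}\label{T3}
Let a group act on $S$, and act on the metric space $\Lambda$ by isometries with unbounded orbits. Let $n\ge d$, and let $\hl$ be an equivariant estimator that is a function of $T$. Then
\[
\eps_n^*(\hl,x)\le d/n\qquad\text{at every sample }x .
\]
For univariate location and $n\ge2d-1$, the estimator \eqref{E5} with $m=d-1$ attains equality at every sample.
\end{theorem}
\begin{pf}
Suppose that $b=B_d(x)$ is finite. By equivariance, $B_d(\tau x)=b$ for every group element $\tau$. Choose $N>(2n)^d$ group elements $\tau_l$ for which the estimates $\hl(\tau_lx)$ are mutually more than $2b$ apart. By Theorem \ref{T2}, two of the samples $\tau_lx$ have contaminated versions with the same estimate. This estimate is within $b$ of two points that are more than $2b$ apart, a contradiction. The last assertion follows from \eqref{E6}, because after $d-1$ replacements $y_{[d]}$ still lies within the range of the original sample.
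\end{pf}

\begin{remark}
The theorem applies to location, to regression coefficients, to scale with the distance $|\log(\sigma/\sigma')|$, and to scatter matrices with the affine invariant distance. Let $h$ and $f$ in Definition \ref{D2} be continuous. An estimator based on the DPD likelihood in a $\mathcal{B}^{(\alpha)}$-family is a function of $\sum_jf(y_j)$. If it is equivariant, its breakdown point is therefore at most $s/n$. The same bound holds for the ordinary likelihood in an exponential family with $s$ continuous canonical statistics. For the LDPD likelihood in an $\mathcal{M}^{(\alpha)}$-family one adds $\sum_jh(y_j)$, and the bound is $(s+1)/n$. These bounds hold for every $\alpha$.
\end{remark}

\section{Arbitrary continuous statistics}\label{S5}
We now drop both tameness and additivity. The bound is weaker, but the tolerable fraction of outliers still tends to zero.

\begin{theorem}\label{T4}
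Put $J=\lceil\log_2n\rceil$ and $m^*=(2d^2+3d)J+4d$, and assume $n\ge m^*$. Let $S$ be path-connected and let $\hl$ be symmetric. Suppose that a continuous statistic $T$ with values in $\R^d$ is sufficient for $\hl$ on blocks of size $2d(d+1)$. Then every infinite set $A\subset S$ contains distinct points $a,b$ with the following property: some sample containing $n-m^*$ copies of $a$ has the same estimate as some sample containing $n-m^*$ copies of $b$.
\end{theorem}

In the proof, samples are multisets written multiplicatively, so that $xz$ is a union and $x^2$ consists of two copies of $x$. For multisets of equal size $k\le n$, write $x\sim x'$ if $\hl(xz)=\hl(x'z)$ for all $z$ of size $n-k$. This is an equivalence relation, and $x\sim x'$ implies $xv\sim x'v$ as long as the size does not exceed $n$. We use the Borsuk--Ulam theorem: a continuous map from the $d$-sphere to $\R^d$ takes the same value at some pair of antipodal points.

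\begin{lemma}\label{L3}
Put $c=(d+1)(2d)^d$. For each $a$ in a non-empty finite set $A$, let $x^+(a)$ and $x^-(a)$ be multisets of size $d$. Then there exist $A'\subset A$ with $|A'|\ge|A|/c$, multisets $w,w'$ of size $2d^2-d$, and multisets $z^+(a),z^-(a)$ of size $d$, such that
\begin{equation}\label{E7}
x^+(a)^2\,w\,z^-(a)\ \sim\ x^-(a)^2\,w'\,z^+(a)\qquad\text{for all }a\in A'.
\end{equation}
\end{lemma}
\begin{pf}
List the entries of $x^+(a)^2$ and $x^-(a)^2$ in any order. Join the first list to the second by a path $\gamma_a:[0,2d]\to S^{2d}$ that moves only the $l$-th entry during $[l-1,l]$. During this interval the other entries form a fixed multiset $v(a,l)$ of size $2d-1$.

For a tuple $(a_0,\dots,a_d)\in A^{d+1}$, apply the Borsuk--Ulam theorem to
\[
F(t)=T\big(\gamma_{a_0}(t_0),\dots,\gamma_{a_d}(t_d)\big)
\]
on the boundary of $[0,2d]^{d+1}$. We obtain a boundary point $t$ with $F(t)=F(2d-t_0,\dots,2d-t_d)$. Exchanging the two points if necessary, we have $t_i=0$ for some $i$. For $j\ne i$, choose $l_j\in\{1,\dots,2d\}$ with $t_j\in[l_j-1,l_j]$. Block sufficiency now gives \eqref{E7} for $a=a_i$, with
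\[
w=\prod_{j\ne i}v(a_j,l_j),\qquad w'=\prod_{j\ne i}v(a_j,2d+1-l_j),
\]
where $z^-(a)$ and $z^+(a)$ consist of the $d$ moving entries at the two antipodal points.

Give the tuple the label $(i,(l_j)_{j\ne i})$. There are $c$ labels, so at least $|A|^{d+1}/c$ tuples share one. At least $|A|/c$ of these agree in all coordinates $j\ne i$, and therefore have the same $w$ and $w'$. Their $i$-th coordinates form $A'$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T4}]
Fix $o\in S$, take $2c^J$ points of $A$, and put $x_0^+(a)=a^d$ and $x_0^-(a)=o^d$. Apply Lemma \ref{L3} $J$ times, each time using the output $z^\pm$ as the next input $x_{j+1}^\pm$. Two distinct points $a,b$ survive. For $0\le j<J$ we then have
\begin{equation}\label{E8}
x_j^+(a)^2\,w_j\,x_{j+1}^-(a)\ \sim\ x_j^-(a)^2\,w_j'\,x_{j+1}^+(a),
\end{equation}
and the same relation holds for $b$, with the same $w_j$ and $w_j'$. Define
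\[
P_j=x_j^+(a)\,x_j^-(b),\qquad Q_j=x_j^-(a)\,x_j^+(b).
\]
Using \eqref{E8} from left to right for $a$, and then from right to left for $b$, we get
\begin{equation}\label{E9}
P_j^2\,w_j\,Q_{j+1}\ \sim\ x_j^-(a)^2\,x_{j+1}^+(a)\;x_j^-(b)^2\,w_j'\,x_{j+1}^+(b)\ \sim\ Q_j^2\,w_j\,P_{j+1}.
\end{equation}
These multisets have size $2d^2+5d\le n$. Note that $w_j$ is restored and can be used again.

Start from the sample
\[
a^{\,n-m^*+2d}\;o^{2d}\,\prod_{j=0}^{J-1}w_j\,\prod_{j=1}^{J}Q_j^2,
\]
which has size $n$. For $1\le j\le J$, regard $Q_j^2$ as a register with two places, each holding $P_j$ or $Q_j$, and call the number of places holding $P_j$ the $j$-th digit. Since $P_0^2=a^{2d}o^{2d}$ and $Q_0^2=b^{2d}o^{2d}$, relation \eqref{E9} with $j=0$ turns $2d$ copies of $a$ into copies of $b$ and raises the first digit by one. For $j\ge1$, relation \eqref{E9} lowers the $j$-th digit from two to zero and raises the next digit by one. Thus the registers form a binary counter, which starts at zero and can be incremented $2^J-1\ge n-1$ times without changing the estimate. We increment it until fewer than $2d$ of the initial $n-m^*+2d$ copies of $a$ remain. The final sample contains at least $n-m^*$ copies of $b$.
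\end{pf}

\begin{corollary}
Let a symmetric location estimator be computed from a continuous updatable statistic of dimension $d$, or be based on a likelihood \eqref{E1} with a continuous $d$-dimensional sufficient statistic. If $n\ge2$ and it resists $m$ outliers, then $m<m^*\le9d^2\lceil\log_2n\rceil$.
\end{corollary}
\begin{pf}
If $m\ge m^*$, then $n>m^*$. Apply Proposition \ref{P1} and Theorem \ref{T4} to an infinite set whose points are mutually more than $2C$ apart. The two resulting samples contradict Definition \ref{D4}.
\end{pf}

\section{Density-weighted statistics and the minimum LNRE functional}\label{S6}
For $\beta\ne1$, the weights in \eqref{E3} depend on the whole sample, so the previous sections do not apply. We treat this case at the level of functionals. Let $S$ be a Borel subset of $\R^p$, and let $\phi:S\times[0,\infty)\to\R^d$ be any Borel map. We call
\[
\Phi(g)=\int_S\phi\big(y,g(y)\big)\,dy
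\]
a \emph{density-weighted statistic}. It is defined whenever the integral converges absolutely. In an $\mathcal{M}^{(\alpha,\beta)}$-family with $\beta>0$, the only term of the LNRE that involves both $g$ and $\lambda$ is a function of
\begin{equation}\label{E10}
\int g^\beta f_\lambda^{\alpha-\beta}=Z(\lambda)^{\alpha-\beta}\Big[\int g^\beta h+w(\lambda)^T\int g^\beta f\Big].
\end{equation}
The minimum LNRE functional is therefore a function of $\Phi$, with $\phi(y,t)=t^\beta(h(y),f(y))$ and $d=s+1$.

Let $\mathcal{U}_\eps(g)$ be the contamination neighbourhood of a density $g$, that is, the set of densities $\widetilde g\ge(1-\eps)g$. We say that $\Phi$ \emph{separates} the densities $g_1,\dots,g_N$ \emph{at level} $\eps$ if the sets of its values on $\mathcal{U}_\eps(g_1),\dots,\mathcal{U}_\eps(g_N)$ are pairwise disjoint. The overlap of the densities is measured by
\[
\eta=N-\int\max_lg_l ,
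\]
which vanishes exactly when they are mutually singular.

\begin{theorem}\label{T5}
Let $g_1,\dots,g_N$ be densities on $S$, with $N\ge2^d$, and let $0<\eps<1$.
\begin{enumerate}
\item[$(i)$] Suppose that $\Phi(cg_l)$ is defined for all $l$ and all $0<c\le1$. If $\eps\ge N^{-1/d}+2\eta$, then $\Phi$ does not separate the densities at level $\eps$.
\item[$(ii)$] If $N^{1/d}$ is an integer and $\eps<N^{-1/d}-\eta$, then the expectations of $d$ suitable bounded functions separate them at level $\eps$.
\end{enumerate}
\end{theorem}

The proof uses the packing argument of Danzer and Gr\"unbaum \cite{DaG}, together with Lyapunov's theorem that the range of a finite-dimensional atomless vector measure is convex \cite[Theorem 5.5]{Rudin}.
\medskip

\begin{pf}
Let $G(y)$ and $G_2(y)$ be the largest and second largest of $g_1(y),\dots,g_N(y)$. Partition $S$ into Borel sets $R_l$ with $G=g_l$ on $R_l$.

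$(i)$ Put $c=1-\eps$. If $\int G\le1/c$, the density $G/\int G$ lies in every neighbourhood and we are done. So assume that $\int G>1/c$. For a Borel set $D$, let $k_D$ equal $G$ on $D$ and $G_2$ elsewhere. Then $k_D\ge g_l$ whenever $D\supset R_l$. Put
\[
\eta_0=\int G_2,\qquad\kappa_l=\int_{R_l}(G-G_2).
\]
We have $\eta_0\le\eta<1/2$ and $\eta_0+\kappa_l=\int k_{R_l}\ge1$, so $1-\eta\le\kappa_l\le1$. Define
\[
v_l=\frac1{\kappa_l}\int_{R_l}\big[\phi(y,cG(y))-\phi(y,cG_2(y))\big]\,dy .
\]
Both terms of the integrand are dominated by the integrable function $\sum_l\|\phi(y,cg_l(y))\|$. Apply Lyapunov's theorem on each $R_l$. For every $X$ in the box $\prod_l[0,\kappa_l]$ it gives a set $D$ with
\[
\int k_D=\eta_0+\sum_lX_l,\qquad\Phi(ck_D)=\Phi(cG_2)+\sum_lX_lv_l ,
\]
and we may take $D\supset R_l$ whenever $X_l=\kappa_l$. It is therefore enough to find $i\ne j$ and $X,X'$ in the box such that
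\begin{equation}\label{E11}
X_i=\kappa_i,\qquad X'_j=\kappa_j,\qquad\sum_lX_l=\sum_lX'_l,\qquad\sum_lX_lv_l=\sum_lX'_lv_l ,
\end{equation}
and $\eta_0+\sum_lX_l=1/c$. Indeed, the corresponding functions $ck_D$ and $ck_{D'}$ are then densities in $\mathcal{U}_\eps(g_i)$ and $\mathcal{U}_\eps(g_j)$ with the same value of $\Phi$. It even suffices to have $\eta_0+\sum_lX_l\le1/c$. To see this, move $X$ and $X'$ linearly towards $(\kappa_1,\dots,\kappa_N)$. This preserves \eqref{E11} and increases $\eta_0+\sum_lX_l$ continuously to $\int G>1/c$.

Put $\delta=N^{-1/d}\le1/2$, and let $K$ be the convex hull of the $v_l$. We claim that two of the compact sets $(1-\delta)v_l+\delta K\subset K$ intersect. This is trivial if $K$ is a point. Otherwise each set has at least the fraction $\delta^d=1/N$ of the volume of $K$ in its affine hull. If they were disjoint, their union would be closed and of full volume, hence equal to $K$. This is impossible because $K$ is connected.

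Thus there are $i\ne j$ and probability vectors $P,Q$ with $\sum_lP_lv_l=\sum_lQ_lv_l$ and, after relabelling, $P_i\ge Q_j\ge1-\delta$. Put
\[
t=\frac{1-\eta}{P_i},\qquad Y=(\kappa_i-tP_i)\mathbf{e}_i+(\kappa_j-tQ_j)\mathbf{e}_j,\qquad X=tP+Y,\qquad X'=tQ+Y .
\]
No entry of $P$ or $Q$ exceeds $P_i$, so all entries of $tP$ and $tQ$ are at most $1-\eta$. Also $P_j\le Q_j$ and $Q_i\le P_i$. Hence $X$ and $X'$ lie in the box, and they satisfy \eqref{E11}. Finally,
\[
\eta_0+\sum_lX_l=\eta_0+\kappa_i+\kappa_j-(1-\eta)+t(1-Q_j)\le2\eta+\frac1{1-\delta}\le\frac1{1-\delta-2\eta}\le\frac1c .
\]

$(ii)$ Let $q=N^{1/d}$, list the points of $\{0,\dots,q-1\}^d$ as $v_1,\dots,v_N$, and put $\phi(y,t)=tv_l$ for $y\in R_l$. Since $\sum_l(1-\int_{R_l}g_l)=\eta$, every density in $\mathcal{U}_\eps(g_l)$ gives mass at least $1-\theta$ to $R_l$, where $\theta=\eps+\eta<1/q$. Its value of $\Phi$ therefore lies in $(1-\theta)v_l+\theta[0,q-1]^d$. These cubes are disjoint because $\theta(q-1)<1-\theta$.
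\end{pf}

\begin{corollary}\label{C3}
Let $g_\mu=g(\cdot-\mu)$ be a location model on $\R^p$, and suppose that $\Phi(cg_\mu)$ is defined for all $\mu$ and all $0<c\le1$. If a location functional $M$ is a function of $\Phi$, then
\[
\sup_\mu\ \sup_{\widetilde g\in\mathcal{U}_\eps(g_\mu)}\|M(\widetilde g)-\mu\|=\infty\qquad\text{for every }0<\eps<1,
\]
where $\widetilde g$ ranges over densities at which $\Phi$ is defined. If $M$ is translation equivariant, its asymptotic breakdown point at the model is zero.
\end{corollary}
\begin{pf}
Fix $N\ge2^d$ with $N^{-1/d}<\eps$, and let the mutual distances of $\mu_1,\dots,\mu_N$ tend to infinity. Then $\eta\le\sum_{i<j}\int\min(g_{\mu_i},g_{\mu_j})\to0$. Eventually, by Theorem \ref{T5}, $M$ takes a common value on two of the neighbourhoods, and this value is at least $\|\mu_i-\mu_j\|/2$ away from one of the two locations. Under equivariance the inner supremum does not depend on $\mu$.
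\end{pf}

\begin{remark}
The same proof applies to a scale model, with the error measured in $\log\sigma$. By \eqref{E10}, the conclusion covers every $\mathcal{M}^{(\alpha,\beta)}$-family containing a location or scale model on which the integrals converge. It also covers any other divergence in which the data meet the model only through \eqref{E10}. Replacing $g^\beta$ by another function of $g$ does not help either, since $\phi$ is arbitrary.
\end{remark}

\section{Student's distributions and sample moments}\label{S7}
\subsection{The MLNREE for Student's $t$-distributions}
The Student's $t$-distributions with $\nu$ degrees of freedom form an $\mathcal{M}^{(\alpha,\beta)}$-family with $h=1$, $f(y)=(y,y^2)$ and $\alpha=\beta-2/(\nu+1)$. For $\beta>3/(\nu+1)$, the MLNREE of location found in \cite{SGH} is
\begin{equation}\label{E12}
\hm_{\mathcal{RE}}=\frac{\sum_jy_j\,\widehat g^{\,\beta-1}(y_j)}{\sum_j\widehat g^{\,\beta-1}(y_j)} .
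\end{equation}
The same condition on $\beta$ makes the integrals in \eqref{E10} converge at the model, so Corollary \ref{C3} applies. For this estimator the finite-sample behaviour can also be seen directly.

\begin{proposition}
Let $\widehat g$ be a kernel density estimate whose kernel satisfies $0\le K\le K(0)$, with any positive and possibly data-dependent bandwidth $b$. For every $\beta$, the estimator \eqref{E12} has breakdown point $1/n$ at every sample.
\end{proposition}
\begin{pf}
We have $K(0)/(nb)\le\widehat g(y_j)\le K(0)/b$ for all $j$. Each normalized weight in \eqref{E12} is therefore at least $n^{-1-|\beta-1|}$. Hence $\hm_{\mathcal{RE}}\to\infty$ as one observation tends to infinity.
\end{pf}

The Student's $t$ simulations in \cite{SGH} use contamination that is symmetric about the true location, so they do not display this effect.

\subsection{The number of sample moments needed}
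For $\beta=1$, the sufficient statistic consists of the first two sample moments, as it does for the normal likelihood. The next theorem shows that no function of these resists even one outlier, and that each further moment provides resistance to exactly one more.

\begin{theorem}\label{T6}
Let $p=1$, $m\ge1$ and $n>2m$.
\begin{enumerate}
\item[$(i)$] No function of the first $m+1$ sample moments resists $m$ outliers.
\item[$(ii)$] There is an affine equivariant function of the first $m+2$ sample moments that resists $m$ outliers. For fixed $m$ and i.i.d. observations with finite positive variance, it almost surely equals the sample mean for all large $n$.
\end{enumerate}
\end{theorem}
\begin{pf}
$(i)$ On the convex open set $\{(a,u)\in\R\times\R^m:u_1<\dots<u_m\}$, define
\[
F(a,u)=\Big((n-m)a^l+\sum_{i=1}^mu_i^l\Big)_{l=1}^{m+1}.
\]
Its Jacobian is a non-zero constant times $\prod_i(u_i-a)\prod_{i<j}(u_j-u_i)$, which takes both signs. An injective continuous map of a domain in $\R^{m+1}$ into $\R^{m+1}$ either preserves or reverses orientation throughout. Hence $F(a,u)=F(b,v)$ for some $(a,u)\ne(b,v)$. If $a=b$, Newton's identities give $u=v$. So $a\ne b$. Multiplying both samples by a large constant keeps their moments equal and makes $|a-b|>2C$, which contradicts Definition \ref{D4}.

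$(ii)$ Put $D=m+2\le n$, and let $H$ be the $(n-D)$-th derivative of $\prod_j(t-y_j)$, so that
\begin{equation}\label{E13}
H(t)=\sum_{l=0}^D(-1)^le_l(y)\frac{(n-l)!}{(D-l)!}\,t^{D-l}.
\end{equation}
This polynomial is determined by the first $D$ moments and has $D$ real roots, counted with multiplicity. Let $\Delta$ be the smallest gap between consecutive roots, and let $\xi$ be the average of the midpoints of the gaps of that length. Define $\hm$ as the point of $[\xi-n\Delta,\xi+n\Delta]$ nearest to $\overline y$. This estimator is affine equivariant.

To prove resistance we use the following fact. \emph{If a real-rooted polynomial has degree at most $n$, and its derivative has $r\ge2$ roots within distance $b$ of a point $x$, then the polynomial has $r+1$ roots within distance $(2n+1)b$ of $x$.} Let $t_l$ and $t'_l\in[t_l,t_{l+1}]$ be the ordered roots of the polynomial and its derivative. If $t_i<t_{i+1}$, the equation $\sum_l(t'_i-t_l)^{-1}=0$ shows that each of $t'_i-t_i$ and $t_{i+1}-t'_i$ is at most $n-1$ times the other. In all cases, then,
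\[
t_{i+1}-t_i\le n\min(t'_i-t_i,\ t_{i+1}-t'_i).
\]
If $t'_i,\dots,t'_{i+r-1}$ lie in $[x-b,x+b]$, then so do $t_{i+1},\dots,t_{i+r-1}$. By the last inequality, $t_i$ and $t_{i+r}$ are at most $2nb$ further away. This proves the fact.

Now let $n-m$ observations lie in $[a-1,a+1]$. By Rolle's theorem $H$ has two roots there, so $\Delta\le2$. Let $x$ be the midpoint of a gap of length $\Delta$. Applying the fact $n-D$ times, starting with $r=2$ and $b=1$, we find $n-m$ observations within $(2n+1)^n$ of $x$. Since $n>2m$, one of them lies in $[a-1,a+1]$. Hence $|\hm-a|\le(2n+1)^n+2n+1$, and $\hm$ resists $m$ outliers.

The last assertion rests on a Hermite limit of the kind established by Hoskins and Steinerberger \cite{HS}, which we verify directly. By equivariance, standardize the sample so that $\sum_jy_j=0$ and $\sum_jy_j^2=1$. Finite positive variance gives $\max_j|y_j|\to0$ almost surely, so all higher power sums tend to zero. By Newton's identities, $e_{2l}(y)\to(-1/2)^l/l!$ and $e_{2l+1}(y)\to0$. It follows from \eqref{E13} that, coefficientwise,
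\[
\frac{n^D}{n!}H(t/n)\ \longrightarrow\ \sum_{0\le2l\le D}\frac{(-1/2)^l\,t^{D-2l}}{l!\,(D-2l)!}.
\]
The limit is a multiple of the Hermite polynomial of degree $D$, whose roots are real and distinct. Thus $\xi\to0$ while $n\Delta$ has a positive limit. Eventually the interval $[\xi-n\Delta,\xi+n\Delta]$ contains the sample mean $0$.
\end{pf}

In particular, this estimator eventually coincides with the maximum likelihood estimator at the normal model, and with \eqref{E12} for $\beta=1$ at a Student's $t$ model with $\nu>2$. Its role is to show that $m+2$ moments suffice. The bias bound proved for it is too large to be of practical use.

\section{Concluding remarks}\label{S8}
Changing the likelihood enlarges the class of models with a fixed number of sufficient statistics, but it does not make those statistics robust. In location estimation every additional outlier costs exactly $p$ additional tame statistics. For sums, the bound $d/n$ holds in all the usual equivariant problems. The density weights of the LNRE leave the asymptotic breakdown point at zero. None of this conflicts with the known robustness of minimum divergence estimators in settings without such a reduction, for example the DPD with $\alpha>1$ at the normal model.

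Three questions remain open. For statistics that are continuous but neither tame nor additive, we have only shown that the largest number of outliers resisted in one dimension lies between $d-1$ and $O(d^2\log n)$. For continuous sums that are not tame, we do not know whether the factor $p$ in Theorem \ref{T1} is necessary. Finally, Theorem \ref{T5} concerns functionals, and a sharp finite-sample count for general kernel-weighted statistics would complete the picture.

\begin{thebibliography}{99}
\bibitem{BJJ} T. Banakh, E. Jab{\l}o\'nska and W. Jab{\l}o\'nski (2019). The continuity of additive and convex functions which are upper bounded on non-flat continua in $\R^n$. \emph{Topological Methods in Nonlinear Analysis} 54.
\bibitem{BNP} O. Barndorff-Nielsen and K. Pedersen (1968). Sufficient data reduction and exponential families. \emph{Mathematica Scandinavica} 22, 197--202.
\bibitem{DPD} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
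\bibitem{CV} G. Cormode and P. Vesel\'y (2019). A tight lower bound for comparison-based quantile summaries. arXiv:1905.03838.
\bibitem{DaG} L. Danzer and B. Gr\"unbaum (1962). \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \emph{Mathematische Zeitschrift} 79, 95--99.
\bibitem{DG} P. L. Davies and U. Gather (2005). Breakdown and groups. \emph{Annals of Statistics} 33, 977--1035.
\bibitem{DH} D. L. Donoho and P. J. Huber (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\bibitem{vdD} L. van den Dries (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem{FHY} Z. Fang, L. Huang and R. Yang (2025). Coreset for robust geometric median: eliminating size dependency on outliers. arXiv:2510.24621.
\bibitem{GK} A. Gayen and M. A. Kumar (2023). Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions. \emph{IEEE Transactions on Information Theory} 69. arXiv:2205.00530.
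\bibitem{LNRE} A. Ghosh and A. Basu (2021). A scale-invariant generalization of the R\'enyi entropy, associated divergences and their optimizations under Tsallis' nonextensive framework. \emph{IEEE Transactions on Information Theory} 67.
\bibitem{HS} J. G. Hoskins and S. Steinerberger (2022). A semicircle law for derivatives of random polynomials. \emph{International Mathematics Research Notices}.
\bibitem{HJLW} L. Huang, S. H.-C. Jiang, J. Lou and X. Wu (2022). Near-optimal coresets for robust clustering. arXiv:2210.10394.
\bibitem{LDPD} M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88, 865--873.
\bibitem{Koopman} B. O. Koopman (1936). On distributions admitting a sufficient statistic. \emph{Transactions of the American Mathematical Society} 39, 399--409.
\bibitem{RB} P. J. Rousseeuw and G. W. Bassett (1990). The remedian: a robust averaging method for large data sets. \emph{Journal of the American Statistical Association} 85, 97--104.
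\bibitem{Roy} S. Roy, S. Basu, A. Ghosh and A. Basu (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\bibitem{Rudin} W. Rudin (1991). \emph{Functional Analysis}, second edition. McGraw-Hill.
\bibitem{SGH} H. Singh, A. Ghosh and N. K. Hazra (2025). On generalized likelihood estimation based on the logarithmic norm relative entropy. arXiv:2510.13179.
\bibitem{SSH} H. Singh, T. Sahoo and N. K. Hazra (2025). A generalized notion of completeness and its application. arXiv:2510.13174.
\bibitem{Wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner (2022). Universal approximation of functions on sets. \emph{Journal of Machine Learning Research} 23.
\bibitem{Wilkie} A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9, 1051--1094.
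\end{thebibliography}
\end{document}
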